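\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\sig}{\operatorname{sig}}

\title{\LARGE \bf The minimal order of a supervisory observer built from analytic, input-affine, contracting observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ideal supervisory observer runs one state observer for every value of an unknown parameter and selects the best one. We determine how many real state variables are needed, in the worst case, to do this to accuracy $\eps$. The observers are assumed to be uniformly contracting, uniformly analytic in their state, and affine in $m$ bounded measured signals. No regularity is required in the parameter. We construct a single filter from which the state and the monitoring signal of every observer can be read. For fixed $m$, regularity constants and numbers of inputs and outputs, its order is at most $\exp\big((1+o(1))\sqrt{2\ln(m+1)\ln(1/\eps)}\big)$, whatever the numbers of parameters and states. We then show that no filter whose state depends continuously on the measurements can improve the constant in this exponent. The hard examples have $O(\sqrt{\ln(1/\eps)})$ states, parameters and outputs. For observers that are robust to parameter mismatch, the filter gives parameter and state estimates after an initial transient whenever the most recent time window is exciting. The results concern memory, and do not bound the cost of searching the parameter set.
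\end{abstract}

\section{Introduction}
Multiple-model estimators deal with an unknown parameter by running several state estimators in parallel and comparing their output errors \cite{AM,Morse}. For linear plants, the number of models need not affect the order of the estimator. Morse \cite{Morse} generates a continuum of observers from one finite-dimensional filter, and the parameter appears only in a static readout. This is known as \emph{state sharing}. It carries over to nonlinear models of special form, such as those in which the parameter separates from the measured signals; see \cite{HLM} for an overview of the framework.

For general nonlinear systems, Chong, Ne\v{s}i\'c, Postoyan and Kuhlmann \cite{CNPK} sample the parameter set and run one observer per sample, in a scheme they call a supervisory observer. Noisy discrete-time plants are treated in \cite{Meijer}. Chong, Postoyan, Khong and Ne\v{s}i\'c \cite{CPKN} address the difficulty of choosing the number of samples by generating them with the DIRECT algorithm \cite{Jones}. With $n_p$ parameters, their guarantee of resolution $\eps$ takes on the order of $\eps^{-n_p}$ iterations, each of which adds observers and waits for their transients. These works leave open how large a supervisory observer has to be, and whether its order must grow exponentially with $n_p$.

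In this paper, we answer both questions for contracting analytic observers that are affine in $m$ measured signals. First, every such family admits approximate state sharing. A filter of order
\begin{equation}\label{eq:law}
\exp\Big((1+o(1))\sqrt{2\ln(m+1)\ln(1/\eps)}\Big)
\end{equation}
reproduces all the observers and monitoring signals to accuracy $\eps$, at all times. This order grows more slowly than any power of $1/\eps$. For given regularity constants and numbers of measured signals, it is independent of the state dimension and of the parameter set. Second, the supervisor is left with a static optimisation problem. A new sample needs no new observer and no waiting time, and excitation is needed only on the most recent window. Third, \eqref{eq:law} is optimal in the worst case, including the constant. The lower bound holds for every filter with a continuous state, however nonlinear, and even if only the selected parameter and its state estimate are to be produced.

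Our filter stores iterated integrals, as in the Chen--Fliess expansion \cite{Chen,Fliess}. Approximation of fading memory systems by a filter and a static map goes back at least to \cite{BC}. Iterated integrals on a uniform grid underlie high-order integrators \cite{GK,BGLY} and have been used to compress time series \cite{Morrill}. Balancing the mesh against the degree in such a scheme already leads to subpolynomial order, with $4$ in place of $2$ under the root in \eqref{eq:law}. The same kind of balance appears in \cite{Berry}. To our knowledge, the new elements here are the multiscale filter that attains \eqref{eq:law} and the matching lower bound. The latter uses the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{DHM}; see \cite{JA} for a recent lower bound on continuous memory in linear regression. The main difficulty is to find a large sphere of inputs on which the nonlinear input-to-state map can be controlled with almost no loss.

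Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:prob} states the problem. The filter is described in Section~\ref{sec:obs}. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:ex} applies them to a neural mass model, and Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
On $\R^n$ and $\C^n$, $|\cdot|$ is the $\infty$-norm and $|\cdot|_2$ is the Euclidean norm. For $X\subset\R^n$, let $X_r$ be the set of points of $\C^n$ at distance less than $r$ from $X$. If $g$ is holomorphic on $X_r$ and $|g|\le K$, then
\begin{equation}\label{eq:schwarz}
|g(\xi)-g(\xi')|\le (4K/r)|\xi-\xi'|,\quad \xi,\xi'\in X_{r/2}.
\end{equation}
This is the Schwarz lemma when $|\xi-\xi'|<r/2$, and is trivial otherwise.

Consider scalar signals $\nu_a$ indexed by the letters $a$ of a finite alphabet. A word $w$ is a finite string of letters, of length $|w|$. Its iterated integral is defined by $S_\emptyset=1$ and
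\begin{equation}\label{eq:iter}
S_{wa}([s,t])=\int_s^t S_w([s,s'])\,\nu_a(s')\,ds'.
\end{equation}
Throughout, $m\ge1$, $0<\eps\le 1/e$, and
\[
q:=m+1,\qquad L:=\ln(1/\eps).
\]
A class $\mathcal K_\infty$ function is a continuous increasing bijection of $[0,\infty)$.

\section{Problem formulation}\label{sec:prob}
Consider the plant
\begin{equation}\label{eq:plant}
\dot x=f(x,p^\star,u),\qquad y=h(x,p^\star,u),
\end{equation}
where $x\in\R^{n_x}$, $u\in\R^{n_u}$, $y\in\R^{n_y}$, and $h$ is affine in $u$. The unknown parameter $p^\star$ lies in a known set $\Theta\subset\R^{n_p}$. The measured signals are bounded, and we scale them so that $|u|,|y|\le1$. A \emph{record} is any piecewise continuous pair $(u,y)$ obeying these bounds, whether or not it comes from \eqref{eq:plant}.

For each $p\in\Theta$ we are given an observer
\begin{equation}\label{eq:obs}
\dot{\hat x}=\hat f(\hat x,p,v):=f_0(\hat x,p)+\sum_{i=1}^m v_if_i(\hat x,p),
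\end{equation}
where $v=\phi(u,y)\in[-1,1]^m$ and $\phi$ is known and continuous. Its solution from a fixed initial state $x^0$ is written $\hat x(p,t)$. With $\omega:=(1,u,y)$ and $\ell:=1+n_u+n_y$, the output error has the form
\[
\tilde y=h(\hat x,p,u)-y=\sum_{a=1}^{\ell}\omega_ah_a(\hat x,p).
\]
We use the monitoring signal of \cite{CNPK}, with the Euclidean norm:
\begin{equation}\label{eq:mu}
\mu(p,t):=\int_0^te^{-\lambda(t-s)}|\tilde y(p,s)|_2^2\,ds .
\end{equation}
All regularity constants are collected in one number $M\ge2$, and we take $\lambda\in[1/M,M]$.

\begin{assum}\label{as:an}
For each $p\in\Theta$ there is a closed set $X=X^p\subset[-M,M]^{n_x}$ that contains $x^0$ and is forward invariant for \eqref{eq:obs}. The maps $f_i(\cdot,p)$ and $h_a(\cdot,p)$ are holomorphic on $X_{1/M}$ and real at real points. On $X_{1/M}$, $|\hat f|\le M$ and $|\tilde y|_2\le M$ for all real $v,u,y$ of norm at most $1$. \hfill$\Box$
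\end{assum}

\begin{assum}\label{as:con}
Any two solutions of \eqref{eq:obs} in $X^p$ with the same $p$ and $v$ satisfy, for $t\ge s$,
\[
|\hat x(t)-\hat x'(t)|\le Me^{-(t-s)/M}|\hat x(s)-\hat x'(s)|.
\]
\hfill$\Box$
\end{assum}

These conditions are stronger than those of \cite{CPKN} in the state, and impose nothing on the dependence on $p$. We compare all implementations of the following kind.

\begin{defn}\label{def:filter}
A \emph{filter of order $N$} assigns to each record a state $\zeta(t)\in\R^N$, $t\ge0$, such that:
\begin{itemize}
\item $\zeta(t)$ is a continuous function of the record on $[0,t]$, in the $L^1$ norm;
\item two records that give the same $\zeta(s)$ and agree from time $s$ onwards give the same $\zeta(t)$ for all $t\ge s$.
\end{itemize}
A \emph{readout} is an arbitrary function of $(t,\zeta(t),u(t),y(t))$. \hfill$\Box$
\end{defn}

This covers static banks of observers and, more generally, Lipschitz differential equations with continuous jump maps applied at scheduled times. Some restriction such as continuity is needed, since otherwise one real number could hold any amount of data. We consider two tasks.

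\emph{Sharing to accuracy $\eps$}: there are readouts $\bar x(p,t)$ and $\bar\mu(p,t)$ such that, for all records, $p$ and $t$,
\begin{equation}\label{eq:share}
|\bar x(p,t)-\hat x(p,t)|\le\eps,\quad |\bar\mu(p,t)-\mu(p,t)|\le\eps .
\end{equation}

\emph{Selection to accuracy $\eps$}: there are readouts $\check p(t)\in\Theta$ and $\check x(t)$ such that, for all records and $t$,
\begin{equation}\label{eq:select}
\begin{split}
&\mu(\check p(t),t)\le\inf_{p\in\Theta}\mu(p,t)+\eps,\\
&|\check x(t)-\hat x(\check p(t),t)|\le\eps .
\end{split}
\end{equation}
Selection asks only for the outputs of the ideal supervisory observer. We seek the least order that each task requires.

To relate \eqref{eq:select} to the plant, we use the robustness property that \cite[Lemma 1]{CNPK} derives from a Lyapunov condition, with an added term $d$ for noise and unmodelled dynamics.

\begin{assum}\label{as:rob}
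There are $\gamma\in\mathcal K_\infty$ and $d\ge0$ such that, along the plant solutions considered, both $|\hat x(p,t)-x(t)|$ and $|\tilde y(p,t)|_2$ are at most
\[
Me^{-t/M}+\gamma(|p-p^\star|)+d
\]
for all $p\in\Theta$ and $t\ge0$. \hfill$\Box$
\end{assum}

Given $T_f>0$ and $\alpha\in\mathcal K_\infty$, we call a time $t\ge T_f$ \emph{exciting} if, for all $p\in\Theta$,
\begin{equation}\label{eq:pe}
\Big(\int_{t-T_f}^t|\tilde y(p,s)|_2^2\,ds\Big)^{1/2}\ge\alpha(|p-p^\star|)-d .
\end{equation}
The persistency of excitation condition of \cite{CNPK,CPKN} requires this, with $d=0$, at every $t\ge T_f$.

\section{Supervisory observer with a shared multiscale filter}\label{sec:obs}
\subsection{Architecture}
Fix $p$ and join the observer and its monitoring signal into $\xi=(\hat x,\mu)$. Then
\begin{equation}\label{eq:ext}
\dot\xi=F(\xi,\nu):=\sum_a\nu_aF_a(\xi),
\end{equation}
with two kinds of letters. The $q$ \emph{driving letters} $0,\dots,m$ have $\nu_0=1$, $F_0=(f_0,-\lambda\mu)$ and $\nu_i=v_i$, $F_i=(f_i,0)$. The $\ell^2$ \emph{monitoring letters} $(a,b)$ have $\nu_{(a,b)}=\omega_a\omega_b$ and $F_{(a,b)}=(0,h_a^Th_b)$. The signals $\nu$ do not depend on $p$. The set $Z:=X^p\times[0,M^2/\lambda]$ is forward invariant, and
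\begin{equation}\label{eq:K}
|F|\le K:=3M^2\quad\text{on }Z_r,\qquad r:=1/M .
\end{equation}

Choose integers $k\ge3$ and $H\ge1$, and set
\begin{equation}\label{eq:tau}
\theta:=\frac{r}{24qk},\qquad \tau:=\frac{\theta}{2K}.
\end{equation}
The intervals $[n\tau,(n+1)\tau]$, $n\ge0$, are said to have level $k$. Each interval of level $j\ge1$ is split into $q$ equal \emph{children} of level $j-1$. Let $\mathcal W_j$ be the set of words of length $1$ to $j$ with at most one monitoring letter.

At time $t$, the filter covers the current interval of level $k$ and the $H$ preceding ones, or all of them if there are fewer. For each covered interval $I$ of level $j\ge1$, it stores
\begin{equation}\label{eq:state}
S_w(I\cap[0,t]),\qquad w\in\mathcal W_j .
\end{equation}
Entries for intervals that have not started are zero. Thus short words are stored on fine grids and long words on coarse grids.

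Nonempty prefixes of words in $\mathcal W_j$ lie in $\mathcal W_j$, so the entries of the active intervals obey the closed system $\dot S_{wa}=S_w\nu_a$. The other entries are constant, and the array is shifted at multiples of $\tau$. This is a filter in the sense of Definition~\ref{def:filter}. Level $j$ has $(H+1)q^{k-j}$ intervals and at most $2(1+k\ell^2)q^j$ words, so the order satisfies
\begin{equation}\label{eq:count}
N\le 2k(1+k\ell^2)(H+1)q^k .
\end{equation}

\subsection{Readout}
Fix $p$ and $t$, and set all the $\nu_a$, including $\nu_0$, to zero after time $t$. For $z\in\C$, let $\Phi_I(z,\cdot)$ be the flow of $\dot\xi=zF(\xi,\nu)$ across $I$. Let $\mathcal T_j$ denote the Taylor polynomial of degree $j$ in $z$ at $z=0$, and let $\mathcal L_a$ be the Lie derivative along $F_a$. Repeated use of the fundamental theorem of calculus gives the Chen--Fliess formula
\[
\mathcal T_j\Phi_I(z,\xi)=\sum_{|w|\le j}z^{|w|}S_w(I)\,(\mathcal L_{w_1}\cdots\mathcal L_{w_{|w|}}\mathrm{id})(\xi).
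\]
Words with two monitoring letters contribute nothing. Indeed, driving letters preserve the class of functions $c\mu+g(\hat x)$, with $c$ constant, and its subclass $c=0$. A monitoring letter maps the class into the subclass, and the subclass to zero. Hence, for $I$ of level $j$, the stored data determine $\mathcal T_j\Phi_I$.

We define approximate flows $\Psi_I$ recursively. At level $0$, $\Psi_I(z,\xi):=\xi$. If $I$ has level $j\ge1$ and children $I_1,\dots,I_q$ in time order, then
\begin{equation}\label{eq:rec}
\begin{split}
G_I(z,\cdot)&:=\Psi_{I_q}(z,\cdot)\circ\dots\circ\Psi_{I_1}(z,\cdot),\\
\Psi_I&:=G_I-\mathcal T_jG_I+\mathcal T_j\Phi_I .
\end{split}
\end{equation}
In words, we compose the children and then replace the leading Taylor coefficients by the exact ones.

To obtain $(\bar x(p,t),\bar\mu(p,t))$, start from $(x^0,0)$ and go through the covered intervals $I$ of level $k$ in time order. For each of them, apply $\Psi_I(1,\cdot)$ and then move to a nearest point of $Z$.

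\subsection{Design parameters and selection}\label{sec:design}
For accuracy $\eps$, let
\[
L_1:=\ln(10M^8/\eps),\qquad L_2:=\ln(360M^8L_1/\eps),
\]
and take
\begin{equation}\label{eq:design}
k:=3+\big\lceil\sqrt{2L_2/\ln q}\,\big\rceil,\quad H:=\lceil 2ML_1/\tau\rceil .
\end{equation}
Sharing to accuracy $\eps/4$ gives selection to accuracy $\eps$: choose $\check p(t)$ to minimise $\bar\mu(\cdot,t)$ to within $\eps/2$, and put $\check x(t):=\bar x(\check p(t),t)$.

\begin{rem}
It is also enough to minimise $\bar\mu(\cdot,t)$ over a finite set that contains an $\eps/2$-minimiser of $\mu(\cdot,t)$. If $\Theta$ is a box and $\mu$ is Lipschitz in $p$, DIRECT produces such a set after finitely many iterations. It now works on a static cost, as in \cite{Jones}. \hfill$\Box$
\end{rem}

\section{Convergence guarantees and minimal order}\label{sec:main}
\subsection{Main results}

\begin{thm}\label{thm:up}
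There is an absolute constant $C$ such that, under Assumptions~\ref{as:an} and~\ref{as:con}, the construction of Section~\ref{sec:obs} achieves sharing and selection to accuracy $\eps$ with order
\begin{equation}\label{eq:up}
N\le (M\ell qL)^{C}\exp\big(\sqrt{2L\ln q}\big).
\end{equation}
The filter depends only on $m,\ell,M,\eps$ and $\phi$. \hfill$\Box$
\end{thm}

\begin{thm}\label{thm:est}
Under Assumptions~\ref{as:an}--\ref{as:rob}, use Theorem~\ref{thm:up} for selection to accuracy $\eps^2$. Then, at every exciting time $t\ge2M\ln(M^2/\eps)$,
\begin{align*}
\alpha(|\check p(t)-p^\star|)&\le d+e^{\lambda T_f/2}(2\eps+\sqrt M\,d),\\
|\check x(t)-x(t)|&\le\gamma(|\check p(t)-p^\star|)+2\eps+d .
\end{align*}
\hfill$\Box$
\end{thm}

\begin{thm}\label{thm:low}
Fix $m\ge1$ and $\eta\in(0,1)$. For all sufficiently small $\eps$, there are a plant and observers, polynomial in the state and affine in $p$, with the following properties. Assumptions~\ref{as:an}--\ref{as:rob} hold with $d=0$ and $\gamma(s)=Ms$, and $n_x,n_p,\ell,M$ are all $O(\sqrt L)$. With $\lambda=T_f=1$ and $\alpha(s)=s$, a filter must have order
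\begin{equation}\label{eq:low}
N\ge\exp\big((1-\eta)\sqrt{2L\ln q}\big)
\end{equation}
if, from some fixed time onwards, it achieves any one of:
\begin{itemize}
\item[(a)] sharing to accuracy $\eps$;
\item[(b)] selection to accuracy $\eps$;
\item[(c)] a readout $\check x$ with $|\check x(t)-x(t)|\le\eps$ at all exciting times, for all $p^\star$ and $u$, with the plant initially at rest.
\end{itemize}
\hfill$\Box$
\end{thm}

Theorems~\ref{thm:up} and~\ref{thm:low} immediately give the following.

\begin{cor}\label{cor:law}
Fix $m$. Let $N^\star(\eps)$ be the worst case, over all families satisfying Assumptions~\ref{as:an} and~\ref{as:con} with $M,\ell\le L$, of the least order needed for selection to accuracy $\eps$. Then
\[
\lim_{\eps\to0}\frac{\ln N^\star(\eps)}{\sqrt{\ln(1/\eps)}}=\sqrt{2\ln(m+1)} .
\]
The same limit holds for sharing. \hfill$\Box$
\end{cor}

The order remains subpolynomial when the affine structure is dropped.

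\begin{cor}\label{cor:non}
Fix $m,\ell,M$. Let Assumptions~\ref{as:an} and~\ref{as:con} hold for an $\hat f$ that need not be affine in $v$, but is holomorphic in $(\hat x,v)$ and bounded by $M$ on $X_{1/M}\times([-1,1]^m)_{1/M}$. Then sharing and selection to accuracy $\eps$ are possible with order $\exp(O(\sqrt{L\ln L}))$ as $\eps\to0$. \hfill$\Box$
\end{cor}

\begin{rem}\label{rem:scope}
Part (c) of Theorem~\ref{thm:low} applies to estimators of any architecture within Definition~\ref{def:filter}. For linear $\alpha,\gamma$ and $d=0$, Theorem~\ref{thm:est} achieves (c) with $\ln N\le(2+o(1))\sqrt{L\ln q}$. For this task the two bounds on $\ln N$ therefore differ by a factor $\sqrt2$. The lower bound uses excitation that arrives late. It makes no claim about asymptotic estimation when every time is exciting. It also lets $n_x$ and $n_p$ grow slowly with $1/\eps$. If they are fixed and the dependence on $p$ is analytic, polynomial interpolation in $p$ (see \cite{CD}) is an alternative to our filter. \hfill$\Box$
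\end{rem}

\begin{rem}\label{rem:lin}
Nonlinearity of the filter is essential. Suppose that $\zeta(1)\in\R^N$ is linear in $v$, as for stored local averages or a Laguerre filter. Consider $\dot{\hat x}_1=-\hat x_1+v$, $\dot{\hat x}_2=-\hat x_2+\hat x_1^2$, starting at $0$. Split $[0,1]$ into $2N$ equal cells, let $\psi_l$ be the tent function of slopes $\pm1/2$ on cell $l$, and put $v=\sum_lc_l(\dot\psi_l+\psi_l)$. Then $\hat x_1=\sum_lc_l\psi_l$. A vertex of the polytope $\{c\in[-1,1]^{2N}:\zeta(1)=0\}$ has at least $N$ entries equal to $\pm1$, and so gives $\hat x_2(1)\ge1/(384eN^2)$. The filter cannot tell this input from $v=0$. Hence sharing needs $N\ge(768e\eps)^{-1/2}$. \hfill$\Box$
\end{rem}

\subsection{Proofs of Theorems~\ref{thm:up} and~\ref{thm:est} and of Corollary~\ref{cor:non}}
The key estimate is that level $j$ reduces the error by a factor of about $q^{-j}$, and that these factors multiply.

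\begin{lem}\label{lem:step}
Suppose that $F$ is holomorphic on $Z_r$ and satisfies \eqref{eq:K}. Then, for $I$ of level $k$ and $\xi\in Z$,
\[
|\Psi_I(1,\xi)-\Phi_I(1,\xi)|\le\theta q^{-(k-3)^2/2}.
\]
\hfill$\Box$
\end{lem}
\begin{proof}
For $0\le j\le k$, let
\[
R_j:=2q^{k-j},\quad r_j:=\frac r4-3qj\theta,\quad \Delta_j:=\frac{4^j\theta}{q^{j(j+1)/2}} .
\]
Then $r_j\ge r/8$ and $\Delta_j\le2\theta$. The length of a level $j$ interval, multiplied by $KR_j$, equals $\theta$. We show by induction that, at level $j$, $\Psi_I$ is holomorphic on $\{|z|<R_j\}\times Z_{r_j}$ and is within $\Delta_j$ of $\Phi_I$ there. On this set $\Phi_I$ is holomorphic and moves points by at most $\theta$, which settles the case $j=0$.

Let $j\ge1$, $|z|<R_{j-1}$ and $\xi\in Z_{r_j}$. Each $\Psi_{I_l}$ moves points by at most $3\theta$. All intermediate points in \eqref{eq:rec} therefore lie in $Z_{r_{j-1}}$, and $G_I$ is defined and holomorphic. An exact trajectory starting in $Z_{r/4}$ moves by at most $q\theta$ within $I$, so it stays in $Z_{r/2}$. By \eqref{eq:schwarz} and Gronwall's inequality, exact flows across subintervals of $I$ have Lipschitz constant at most $e^{4q\theta/r}\le2$ on $Z_{r/4}$. Replacing the factors of $G_I$ by exact flows one at a time gives
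\[
|G_I-\Phi_I|\le2q\Delta_{j-1}.
\]
Now $\Psi_I-\Phi_I$ is $G_I-\Phi_I$ with its Taylor terms of degree at most $j$ removed. For $|z|<R_j=R_{j-1}/q$, Cauchy's estimates give
\[
|\Psi_I-\Phi_I|\le2q\Delta_{j-1}\sum_{i>j}q^{-i}\le4q^{-j}\Delta_{j-1}=\Delta_j .
\]
This completes the induction. Finally, $R_k=2>1$, and $4\le q^2$ gives $\Delta_k\le\theta q^{-k(k-3)/2}\le\theta q^{-(k-3)^2/2}$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:up}.}
By \eqref{eq:schwarz}, $|\tilde y|_2^2$ is $4M^3$-Lipschitz in $\hat x$ on $X$. With Assumption~\ref{as:con}, the flow of \eqref{eq:ext} over a time $s$ therefore has Lipschitz constant on $Z$ at most
\[
(1+4M^4s)e^{-s/M}\le5M^5e^{-s/(2M)} .
\]
The readout takes at most $H+1$ steps. The exact flow preserves $Z$, so moving to a nearest point of $Z$ at most doubles the error in Lemma~\ref{lem:step}. The starting point of the readout is either exact, or is wrong by at most $\operatorname{diam}Z\le M^3$ at a time no later than $t-H\tau$. Propagating each error by the exact flow bounds the total error by
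\[
5M^5\Big(M^3e^{-H\tau/(2M)}+2(H+1)\theta q^{-(k-3)^2/2}\Big).
\]
Since $\theta=6M^2\tau$, we have $(H+1)\theta\le18M^3L_1$. By \eqref{eq:design}, each of the two terms contributes at most $\eps/2$. This proves \eqref{eq:share}.

For the order, use
\[
\sqrt{2L_2\ln q}\le\sqrt{2L\ln q}+(L_2-L)+\ln q
\]
to obtain $q^k\le360M^8L_1q^5\exp(\sqrt{2L\ln q})$. The other factors in \eqref{eq:count} are bounded by a polynomial in $M,\ell,q,L$, which gives \eqref{eq:up}. For selection we replace $\eps$ by $\eps/4$, as in Section~\ref{sec:design}. This changes only $C$. \hfill$\Box$

\emph{Proof of Theorem~\ref{thm:est}.}
Assumption~\ref{as:rob}, Minkowski's inequality and $\lambda\ge1/M$ give, at the times considered,
\[
\sqrt{\mu(p^\star,t)}\le M^{3/2}e^{-t/(2M)}+\sqrt M\,d\le\eps+\sqrt M\,d .
\]
By \eqref{eq:select}, $\sqrt{\mu(\check p(t),t)}\le2\eps+\sqrt M\,d$. The left side of \eqref{eq:pe} is at most $e^{\lambda T_f/2}\sqrt{\mu(p,t)}$, and the first claim follows. The second follows from \eqref{eq:select} and Assumption~\ref{as:rob}. \hfill$\Box$

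\emph{Proof of Corollary~\ref{cor:non}.}
Expand $\hat f$ in products of Chebyshev polynomials of $v_1,\dots,v_m$. By Bernstein's estimate, the coefficients decay geometrically in the degree, uniformly in $p$ and $\hat x\in X_{1/M}$. They are holomorphic in $\hat x$. Truncation at degree $O(L)$ changes $\hat f$ by at most $\eps^2$. The truncated field is affine in $O(L^m)$ signals bounded by $1$, and satisfies \eqref{eq:K} after $M$ is enlarged by a constant factor.

Apply Lemma~\ref{lem:step} to this field. By Gronwall's inequality, the truncation adds $O(\tau\eps^2)$ to the error of each step, measured against the true observer. In the proof of Theorem~\ref{thm:up}, which uses invariance and contraction only for the true observer, these errors sum to $O(L\eps^2)=o(\eps)$. The result follows from \eqref{eq:up} with $q=O(L^m)$ and $\eps$ reduced by a constant factor. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:low}}
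We construct a sphere of inputs, of dimension about $q^k$, whose antipodal points have iterated integrals that differ by about $q^{-k^2/2}$. Lemma~\ref{lem:lin} solves the linearised problem. Lemma~\ref{lem:mark} provides perturbations whose nonlinear effects lie close to a small subspace, and Lemma~\ref{lem:sphere} combines the two.

Only the driving letters are used here, and constants may depend on $m$. A \emph{signal} $\sigma$ is a piecewise constant map from a bounded interval to $[-1,1]^m$. Juxtaposition denotes concatenation. We identify words with monomials in noncommuting variables $e_0,\dots,e_m$. The \emph{signature} of $\sigma$ is the series $S(\sigma)=\sum_wS_w\,w$. Let $\|\cdot\|$ be the sum of the absolute values of the coefficients, which is submultiplicative. Let $\T_j$ be the algebra obtained by discarding degrees above $j$.

We use the following standard facts \cite{Chen,Reut}.
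\begin{itemize}
\item $S(\sigma\sigma')=S(\sigma)S(\sigma')$, and a constant input $v$ of duration $T$ has signature $\exp(T(e_0+\sum_iv_ie_i))$. Hence $\|S(\sigma)^{\pm1}\|\le e^q$ for durations at most $1$.
\item Multiplying the duration by $\delta$, by rescaling time, multiplies the terms of degree $j$ by $\delta^j$.
\item The logarithm of a product of exponentials of degree one elements is a Lie series.
\item Let $\ad$ be the algebra homomorphism with $\ad(e_i)\chi=e_i\chi-\chi e_i$. For a signature $T$, $T\chi T^{-1}=\ad(T)\chi$.
\item For $w=w'e_i$, put $[w]:=\ad(w')e_i$. A homogeneous Lie polynomial $\chi=\sum\chi_ww$ of degree $j$ equals $j^{-1}\sum\chi_w[w]$ (Dynkin--Specht--Wever).
\item For large $j$, these polynomials form a space of dimension at least $q^j/(2j)$ (Witt's formula).
\end{itemize}

\begin{lem}\label{lem:lin}
Let $b\ge1$ and $B:=\dim\T_b$. There is $C_b$ with the following property. Let $s\ge1$, $n:=B^s$, and let $\sigma$ have duration at most $(2B)^{-s}$. Then there is a signal $\pi_1\sigma\pi_2\sigma\cdots\pi_n\sigma$ of duration at most $1$ such that, with $T_l:=S(\pi_1\sigma\cdots\sigma\pi_l)$, every word with $|w|\le bs$ admits real coefficients $a_l$ with
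\begin{align*}
\sum_la_lT_l&=w+(\text{terms of degree}>|w|),\\
\sum_l|a_l|&\le C_b^s(2B)^{bs(s+1)/2}.
\end{align*}
\hfill$\Box$
\end{lem}
\begin{proof}
The signatures of signals of duration at most $1$ span $\T_b$. To see this, differentiate the signature of $j$ constant pieces once in each duration, at zero. This gives any product of $j$ factors $e_0+\sum_iv_ie_i$, and such products span degree $j$.

Let $g\in\T_b$ have constant term $1$, so that it is invertible. We can then successively choose $\pi_1,\dots,\pi_B$, of duration at most $1$, such that
\[
P_1:=S(\pi_1),\qquad P_{l+1}:=P_l\,g\,S(\pi_{l+1})
\]
are linearly independent in $\T_b$. The same choice works in a neighbourhood of $g$. The set of such $g$ with $\|g\|\le e^q$ is compact. Hence, for every $g$ in this set, the $\pi_l$ can be chosen so that each word in $\T_b$ is a combination of the $P_l$ with coefficients of total modulus at most $C_b$.

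Now rescale time. From any signal of duration at most $\delta\le1$, we obtain a block of duration at most $2B\delta$ that contains $B$ copies of it. The signatures $P_l$ of the prefixes preceding these copies represent each word of length at most $b$, modulo degrees above $b$, with total modulus at most $C_b\delta^{-b}$.

Apply this construction $s$ times, first to $\sigma$ and then to each block just built, with $\delta=(2B)^{-s},\dots,(2B)^{-1}$. The prefixes preceding the copies of $\sigma$ have signatures $P^{(s)}_{l_s}\cdots P^{(1)}_{l_1}$, with all index combinations occurring. Split $w$ into $s$ possibly empty words of length at most $b$, and multiply their representations.
\end{proof}

\begin{lem}\label{lem:mark}
There is a constant $C$ with the following property. Let $\chi$ be a real homogeneous Lie polynomial of degree $\rho\ge2$ with $\|\chi\|\le1$. Then there are $\kappa\in[e^{-C\rho^3},1]$ and an $L^1$-continuous family of signals $\sigma(c)$, $c\in[-1,1]$, of a common duration at most $1$, such that
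\[
S(\sigma(c))S(\sigma(0))^{-1}=1+\kappa c\chi+E(c).
\]
Here $E$ has no terms of degree below $2\rho$, and extends holomorphically to $|c|<2$ with $\|E(c)\|\le C$. \hfill$\Box$
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:lin} with $b=1$ and $s=2\rho$ to the zero input of duration $\delta:=(2B)^{-s}$. In the signature of the resulting signal, replace the factor of the $l$-th copy by
\[
\exp\Big(\delta\Big(e_0+\sum_{i=0}^m\vartheta_{li}e_i\Big)\Big),\qquad\vartheta\in\C^{nq}.
\]
For real $\vartheta$ with $|\vartheta|\le1/2$, this is the signature of the admissible constant input $v_i=\vartheta_{li}/(1+\vartheta_{l0})$ of duration $\delta(1+\vartheta_{l0})$. Let $U(\vartheta)$ be the modified signature, multiplied on the right by the inverse of the original one. For $|\vartheta|\le1$ we have $\|U(\vartheta)\|\le e^{2q+1}$. Let $\Gamma(\vartheta)$ be $\log U(\vartheta)$, computed in $\T_{2\rho}$. It takes values in the space $\mathfrak g$ of Lie polynomials of degree at most $2\rho$, vanishes at $0$, and has norm $e^{O(\rho)}$ for $|\vartheta|\le1$. Moreover,
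\[
\frac{\partial\Gamma}{\partial\vartheta_{li}}(0)=\delta\,\ad(T_l)(e_i+\text{terms of higher degree}).
\]

For $w=w'e_i$, take $\vartheta_{li}=a_l/\delta$, where the $a_l$ represent $w'$ in Lemma~\ref{lem:lin}, and set the other entries to zero. Then $\Gamma'(0)\vartheta$ is $[w]$ plus terms of higher degree. The Dynkin--Specht--Wever formula now gives a linear map $Q_0:\mathfrak g\to\C^{nq}$, with real coefficients and norm $e^{O(\rho^2)}$, such that $\mathcal N:=\mathrm{id}-\Gamma'(0)Q_0$ strictly raises degrees. Therefore $Q:=Q_0\sum_{i<2\rho}\mathcal N^i$ satisfies $\Gamma'(0)Q=\mathrm{id}$ and has norm $e^{O(\rho^3)}$.

By Cauchy's estimates, there is $R\le1$ with $1/R=e^{O(\rho^3)}$ such that $|Qg|\le1/2$ and $\|(\Gamma\circ Q)'(g)-\mathrm{id}\|\le1/2$ whenever $\|g\|\le R$. Put $\kappa:=R/4$. For $|c|\le2$, the contraction mapping theorem solves $\Gamma(Qg)=\kappa c\chi$ in this ball. The solution $g(c)$ is holomorphic in $c$, real for real $c$, and zero at $c=0$. Let $\sigma(c)$ be the signal given by $\vartheta=Qg(c)$. Then $U=\exp(\kappa c\chi)$ in $\T_{2\rho}$, which gives the stated form of $E$. As $U$ has no term of degree one, the duration does not depend on $c$.
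\end{proof}

The dimension count in the next proof is in the spirit of Golod and Shafarevich \cite{GS}: a few relations of high degree generate a small ideal.

\begin{lem}\label{lem:sphere}
Let $\eta\in(0,1)$ and let $k$ be sufficiently large. There are a Euclidean space $W$ of dimension at least $q^{(1-\eta)k}$ and an $L^1$-continuous family of signals $v^z$, indexed by the unit vectors $z\in W$ and of a common duration at most $1$, such that for every such $z$,
\[
\max_{|w|\le k}|S_w(v^z)-S_w(v^{-z})|\ge q^{-(1+\eta)k^2/2}.
\]
\hfill$\Box$
\end{lem}
\begin{proof}
Fix an integer $b>2/\eta$. Put $\rho:=\lceil\sqrt k\rceil$, $j:=k-\rho$, $s:=\lceil j/b\rceil$ and $\delta:=(2B)^{-s}$, where $B=\dim\T_b$. We work in $\T_k$, with the words as an orthonormal basis. Constants may depend on $b$.

\emph{Step 1: the linear part.} The elements $\ad(w')[w'']$, with $|w'|=j$ and $|w''|=\rho$, span the Lie polynomials of degree $k$. By Witt's formula, there is a word $w''$ for which the map
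\[
\Lambda z:=\ad(z)[w''],
\]
defined on all homogeneous polynomials $z$ of degree $j$, has rank $D\ge q^j/(2k)$. Its matrix has integer entries and Euclidean operator norm at most $2^kq^{k/2}\le q^{2k}$. By the Cauchy--Binet formula, the product of its nonzero singular values is at least $1$. At least $D/2$ of them are therefore at least $q^{-2k}$.

\emph{Step 2: the subspace.} Apply Lemma~\ref{lem:mark} to $\chi=2^{-\rho}[w'']$ and rescale time by $\delta$. We get signals $\sigma(c)$, of duration at most $\delta$, with $S(\sigma(c))=(1+V(c))S(\sigma(0))$ and
\[
V(c)=\kappa'c\,[w'']+\sum_{i\ge1}c^iE_i .
\]
Here $\kappa':=\kappa(\delta/2)^\rho\ge e^{-O(k^{3/2})}$. Each $E_i$ has no terms of degree below $2\rho$, and $\|E_i\|\le C\delta2^{-i}$.

Let $Y\subset\T_k$ be spanned by the elements
\[
w^{1}[w'']\,w^{2}[w'']\,w^{3}\quad\text{and}\quad w^{1}E_i\,w^{2},\quad i\le k^3,
\]
where $w^1,w^2,w^3$ are words. Such an element vanishes unless these words have total length at most $k-2\rho$. For large $k$, it follows that
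\[
\dim Y\le k^6q^{k-2\rho}\le D/4 .
\]
By Step 1, there is a subspace $W$ of dimension at least $D/4\ge q^{(1-\eta)k}$ on which
\begin{equation}\label{eq:W}
\Lambda z\perp Y,\qquad|\Lambda z|_2\ge q^{-2k}|z|_2 .
\end{equation}

\emph{Step 3: the inputs.} Apply Lemma~\ref{lem:lin} to $\sigma(0)$, and call the resulting signal $v^0$. Extending its coefficients linearly gives linear forms $a_l(z)$ such that $\sum_la_l(z)T_l$ is $z$ plus terms of degree above $j$. Since $2B\le q^{b+2}$, they satisfy $\sum_l|a_l(z)|\le A|z|_2$ with
\[
A=q^{(1+2/b)k^2/2+O(k)} .
\]
For a unit vector $z\in W$, obtain $v^z$ from $v^0$ by replacing the $l$-th copy of $\sigma(0)$ by $\sigma(c_l)$, where $c_l:=a_l(z)/A\in[-1,1]$. Then
\[
S(v^z)S(v^0)^{-1}=\prod_{l=1}^n\big(1+T_lV(c_l)T_l^{-1}\big).
\]
Each factor has norm $1+O(\delta)$, and $n\delta\le1$. Dropping the $E_i$ with $i>k^3$ therefore changes the product by $O(2^{-k^3})$. Expand what remains. Every term that contains an $E_i$, or two copies of $[w'']$, lies in $Y$. The other terms are $1$ and
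\[
\kappa'\sum_lc_l\ad(T_l)[w'']=(\kappa'/A)\Lambda z,
\]
where we used that degrees above $j+\rho=k$ vanish. Thus
\[
\big(S(v^z)-S(v^{-z})\big)S(v^0)^{-1}
\]
is within $O(2^{-k^3})$ of $(2\kappa'/A)\Lambda z+Y$. By \eqref{eq:W}, its Euclidean norm is at least $\kappa'q^{-2k}/A$ for large $k$. We have $\|S(v^0)^{-1}\|\le e^q$, and $\T_k$ contains fewer than $q^{k+1}$ words. So some coefficient of $S(v^z)-S(v^{-z})$ in $\T_k$ has modulus at least $q^{-(1+2/b)k^2/2-O(k^{3/2})}$. Since $2/b<\eta$, the claim follows.
\end{proof}

\emph{Proof of Theorem~\ref{thm:low}.} It suffices to prove \eqref{eq:low} with $3\eta$ in place of $\eta$. Let $k$ be the largest integer such that
\begin{equation}\label{eq:k}
\eps\le q^{-(1+2\eta)k^2/2}.
\end{equation}

\emph{The plant.} Let $p=(p_{ji})\in\Theta:=[0,1]^{qk}$, with $1\le j\le k$ and $0\le i\le m$, and let $u=(v,u_{m+1})$. Put $\beta:=1+p_{10}$ and consider
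\begin{equation}\label{eq:casc}
\begin{split}
\dot x_1&=-\beta x_1+g_1,\\
\dot x_j&=-\beta x_j+g_jx_{j-1},\quad 2\le j\le k,\\
y&=u_{m+1}\,p,
\end{split}
\end{equation}
where $x(0)=0$ and
\[
g_1:=\frac1{2q}\sum_{i=1}^mp_{1i}v_i,\quad g_j:=\frac1{2q}\Big(p_{j0}+\sum_{i=1}^mp_{ji}v_i\Big).
\]
The observers are copies of \eqref{eq:casc} with $x^0=0$. Since $|g_j|\le1/2$ and $1\le\beta\le2$, the cube $[-1,1]^k$ is invariant and the flow contracts at rate $1/2$ in the $\infty$-norm. Also $|\hat x(p,t)-x(t)|\le3|p-p^\star|$. Assumptions~\ref{as:an}--\ref{as:rob} thus hold with $M=4\sqrt{qk}$, and $k=O(\sqrt L)$.

\emph{Two records with the same filter state.} Suppose that a filter of order $N<\dim W$ achieves (a), (b) or (c) from time $t_0$ onwards. Let $T\le1$ be the duration of the signals in Lemma~\ref{lem:sphere}, and put $t_1:=t_0+T$. Apply $v=0$ before $t_0$ and $v^z$ on $[t_0,t_1)$. Keep $u_{m+1}=0$ during this time, so that $y=0$ whatever $p^\star$ is. The state $\zeta(t_1)$ is continuous in $z$. By the Borsuk--Ulam theorem, it takes the same value at some pair $z,-z$. Let $\Delta(p)$ be the difference between the two corresponding values of $\hat x(p,t_1)$.

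Fix any $p^\star\in\Theta$, and continue both records with $v=0$, $u_{m+1}=1$ and $y=p^\star$. At time $t_2:=t_1+1$ all readouts agree for the two records. This time is exciting, and
\[
\mu(p,t_2)=(1-e^{-1})|p-p^\star|_2^2 .
\]
In cases (a) and (c), the two values of $\hat x(p^\star,t_2)$ therefore differ by at most $2\eps$. In case (b), the same holds at the parameter $\check p(t_2)$, which is within $2\sqrt\eps$ of $p^\star$. Running the flow backwards for one time unit shows, in all cases, that
\begin{equation}\label{eq:dense}
|\Delta(p)|\le2e^3\eps\ \text{ on a $2\sqrt\eps$-dense subset of }\Theta .
\end{equation}

\emph{Recovering the iterated integrals.} With the integration variables measured from $t_0$, \eqref{eq:casc} gives
\[
e^{\beta T}\hat x_j(p,t_1)=\int_{0<s_1<\dots<s_j<T}e^{\beta s_1}\prod_{i=1}^jg_i(s_i)\,ds .
\]
Replace $e^{\beta s_1}$ by its Taylor polynomial of degree $J:=\lceil k^2/\sqrt{\ln k}\rceil$. For large $k$, this shows that $e^{\beta T}$ times the $j$-th component of $\Delta(p)$ is within
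\[
2\sum_{i>J}\frac{2^i}{i!}\le e^{-k^2\sqrt{\ln k}}\le\eps
\]
of a polynomial $P_j(p)$ of degree at most $J$ in each variable. By Markov's inequality, $P_j$ has Lipschitz constant at most $2qkJ^2\max_\Theta|P_j|$ on $\Theta$. Since $kJ^2\sqrt\eps\to0$, \eqref{eq:dense} implies that $\max_\Theta|P_j|=O(\eps)$.

Take a word $w=w_1\cdots w_j$ with $j\le k$ and $w_1\ne0$. Set $p_{iw_i}=1$ for $i\le j$, leave $p_{10}$ free, and set the other entries to zero. Writing $0^i$ for $i$ repetitions of the letter $0$, we obtain
\[
P_j=(2q)^{-j}\sum_{i=0}^J\beta^i\big(S_{0^iw}(v^z)-S_{0^iw}(v^{-z})\big)
\]
for $\beta\in[1,2]$. The coefficients of a polynomial of degree $J$ are at most $e^{O(J)}$ times its maximum modulus on $[1,2]$, as is seen by expanding it in the Chebyshev polynomials of that interval. Each difference in the sum therefore has modulus at most $e^{o(k^2)}\eps$.

Every word of length at most $k$ is either of this form $0^iw$ or consists only of zeros. In the latter case the difference vanishes, because the durations agree. In view of \eqref{eq:k}, this contradicts Lemma~\ref{lem:sphere} for large $k$. Hence, for small $\eps$,
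\[
N\ge q^{(1-\eta)k}\ge\exp\big((1-3\eta)\sqrt{2L\ln q}\big).
\]
\hfill$\Box$

\section{Illustration: a neural mass model}\label{sec:ex}
The model of Jansen and Rit \cite{JR}, used in \cite{CNPK,CPKN}, is
\begin{align*}
\ddot x_1+2a\dot x_1+a^2x_1&=p_1a\sig(y),\\
\ddot x_2+2a\dot x_2+a^2x_2&=p_1a\big(u+c_2\sig(c_1x_1)\big),\\
\ddot x_3+2b\dot x_3+b^2x_3&=p_2bc_4\sig(c_3x_1),
\end{align*}
with $y=x_2-x_3$ and $\sig(s)=5/(1+e^{0.56(6-s)})$. Those papers estimate $p_1$ and $p_2$. Here we let all eight constants $p_1,p_2,a,b,c_1,\dots,c_4$ be unknown, in a compact box of positive values. The input and the initial state lie in known bounded sets.

As observer we take a copy of the model, fed with the measured $y$. It has the form \eqref{eq:obs} with $m=2$, where $v$ is a rescaling of $(u,\sig(y))$. Its linear part is Hurwitz and its other terms are bounded, so a sublevel set of a quadratic Lyapunov function serves as $X^p$. The sigmoid is holomorphic and bounded by $5$ on the strip $|\operatorname{Im}s|<\pi/1.12$. This gives Assumption~\ref{as:an}.

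The first equation of the observer is linear, and it drives the other two through Lipschitz maps. This gives Assumption~\ref{as:con}. The plant solves the observer equation with $p=p^\star$, and the right-hand side is Lipschitz in $p$ on bounded sets. So Assumption~\ref{as:rob} holds with linear $\gamma$, and with $d$ proportional to the bound on any additive sensor noise.

By Theorem~\ref{thm:up}, the whole eight-parameter family is reproduced to accuracy $\eps$ by a filter of order $O(\exp(1.49\sqrt L))$. Suppose that $d=0$ and that \eqref{eq:pe} holds at time $t$ with linear $\alpha$. As in \cite{CPKN}, excitation is a hypothesis that we do not verify. After the initial transient, Theorem~\ref{thm:est} then gives parameter and state errors $O(\eps)$ with order $O(\exp(2.1\sqrt L))$. A static bank that returns one of its own samples needs on the order of $\eps^{-8}$ observers for the same parameter accuracy. The comparison is asymptotic, and the constants in \eqref{eq:tau} and \eqref{eq:design} are too conservative to use as tuning rules.

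\section{Conclusions and future work}\label{sec:conc}
For uniformly analytic, contracting observers that are affine in $m$ measured signals, a bank of any size can be replaced by one filter of subpolynomial order in $1/\eps$. In the worst case, the logarithm of the least possible order is asymptotic to $\sqrt{2\ln(m+1)\ln(1/\eps)}$. Within this class, the exponential growth of the bank with the number of parameters can be avoided, although the static search over the parameter set may remain expensive.

Three questions remain. The first is the factor $\sqrt2$ between the bounds for plant state estimation in Remark~\ref{rem:scope}. The second is whether Corollary~\ref{cor:non} is sharp. The third is whether the same filter can serve in supervisory control, where boundedness of the signals has to be proved.

\begin{thebibliography}{99}
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.
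\bibitem{Berry} D.~W. Berry, G.~Ahokas, R.~Cleve, and B.~C. Sanders. Efficient quantum algorithms for simulating sparse Hamiltonians. \emph{Commun. Math. Phys.}, 270, 2007.
\bibitem{BGLY} Y.~Boutaib, L.~G. Gyurk\'o, T.~Lyons, and D.~Yang. Dimension-free Euler estimates of rough differential equations. \emph{Rev. Roumaine Math. Pures Appl.}, 59, 2014.
\bibitem{BC} S.~Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32(11), 1985.
\bibitem{Chen} K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. \emph{Ann. of Math.}, 65, 1957.
\bibitem{CNPK} M.~S. Chong, D.~Ne\v{s}i\'c, R.~Postoyan, and L.~Kuhlmann. Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. \emph{IEEE Trans. Automat. Control}, 60(9), 2015.
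\bibitem{CPKN} M.~S. Chong, R.~Postoyan, S.~Z. Khong, and D.~Ne\v{s}i\'c. Supervisory observer for parameter and state estimation of nonlinear systems using the DIRECT algorithm. arXiv:1709.01272, 2017.
\bibitem{CD} A.~Cohen and R.~DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numerica}, 24, 2015.
\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.
\bibitem{Fliess} M.~Fliess. Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives. \emph{Bull. Soc. Math. France}, 109, 1981.
\bibitem{GS} E.~S. Golod and I.~R. Shafarevich. On the class field tower. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 28, 1964.
\bibitem{GK} L.~Gr\"une and P.~E. Kloeden. Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numer. Math.}, 89, 2001.
\bibitem{HLM} J.~P. Hespanha, D.~Liberzon, and A.~S. Morse. Overcoming the limitations of adaptive control by means of logic-based switching. \emph{Systems Control Lett.}, 49, 2003.
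\bibitem{JR} B.~H. Jansen and V.~G. Rit. Electroencephalogram and visual evoked potential generation in a mathematical model of coupled cortical columns. \emph{Biol. Cybern.}, 73, 1995.
\bibitem{JA} R.~Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
\bibitem{Jones} D.~R. Jones, C.~D. Perttunen, and B.~E. Stuckman. Lipschitzian optimization without the Lipschitz constant. \emph{J. Optim. Theory Appl.}, 79, 1993.
\bibitem{Meijer} T.~J. Meijer, V.~S. Dolk, M.~S. Chong, R.~Postoyan, B.~de~Jager, D.~Ne\v{s}i\'c, and W.~P.~M.~H. Heemels. Joint parameter and state estimation of noisy discrete-time nonlinear systems: a supervisory multi-observer approach. arXiv:2109.12450, 2021.
\bibitem{Morrill} J.~Morrill, C.~Salvi, P.~Kidger, J.~Foster, and T.~Lyons. Neural rough differential equations for long time series. In \emph{Proc. ICML}, 2021.
\bibitem{Morse} A.~S. Morse. Supervisory control of families of linear set-point controllers, Part I: exact matching. \emph{IEEE Trans. Automat. Control}, 41(10), 1996.
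\bibitem{Reut} C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.
\end{thebibliography}

\end{document}
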